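# A sharp parameter condition for systems of variational inequalities: hybrid steepest-descent methods and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parameters $\lambda,\mu$ for which the general system of variational inequalities (GSVI), with an $\alpha$- and a $\beta$-inverse-strongly monotone mapping, can be solved efficiently in high dimension. The feasible set consists of the square integrable functions with values in a closed convex, non-affine set $K\subset\mathbf R^d$. Let $c(K)$ be the supremum of the cosines of the Friedrichs angles between tangent subspaces of $K$. The dividing condition is
$$\lambda\mu+c(K)\,|\lambda-2\alpha|\,|\mu-2\beta|\leqslant4\alpha\beta .$$
If it holds, a solvable GSVI can be solved to residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations in every dimension. A hybrid steepest-descent method then solves strongly monotone Lipschitz hierarchical problems over its solution set. If it fails, a fixed accuracy requires exponentially many evaluations in the worst case, inverse polynomial accuracy is PPAD-hard, and in infinite dimension approximate solutions need not exist. We prove a similar dichotomy for interval constraints in $L_p$ and mappings with a nonexpansive forward step. In $L_2$, when $K$ has interior points, the GSVI with monotone Lipschitz mappings is hard for all $\lambda,\mu>0$.

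*Keywords:* System of variational inequalities, nonexpansive mapping, hybrid steepest-descent method, Friedrichs angle, oracle complexity, PPAD.

*MSC:* 47J20, 47H09, 49J40, 68Q17.

## 1. Introduction and formulations

Let $X$ be a real smooth Banach space with normalized duality mapping $j$, and let $C\subset X$ be nonempty, closed and convex. The fixed point set of a mapping $T$ is written $\mathrm{Fix}(T)$. Given $\alpha>0$, we call $A:X\to X$ $\alpha$-inverse-strongly accretive if
$$\langle Ax-Ay,j(x-y)\rangle\geqslant\alpha\|Ax-Ay\|^2,\quad\forall x,y\in X.$$
In a Hilbert space, "accretive" is replaced by "monotone".

For $A,B:X\to X$ and $\lambda,\mu>0$, the GSVI asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle\geqslant0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j(x-y^*)\rangle\geqslant0,&\forall x\in C.\end{cases}\tag{1.1}$$
If $\Pi_C$ is a sunny nonexpansive retraction onto $C$, this is equivalent [19] to
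$$x^*=\Pi_C(y^*-\lambda Ay^*),\qquad y^*=\Pi_C(x^*-\mu Bx^*).\tag{1.2}$$
The set $\mathrm{GSVI}(C,A,B)$ of first components of solutions is therefore the fixed point set of $G=\Pi_C(I-\lambda A)\Pi_C(I-\mu B)$.

**Special case 1.** For $A=B$ in a Hilbert space, (1.1) is the system of Verma [16]. Every solution of the classical variational inequality for $A$ solves it with $x^*=y^*$.

**Special case 2.** The set $C$ is given by a pointwise constraint $x(\omega)\in K$. This covers boxes, complementarity systems, and products of simplices or balls.

Ceng, Wang and Yao [4] studied (1.1) in Hilbert spaces, for $\alpha$- and $\beta$-inverse-strongly monotone $A$ and $B$, under the restriction
$$\lambda<2\alpha,\qquad\mu<2\beta,\tag{1.3}$$
which makes $G$ nonexpansive. Yao et al. [19] treated Banach spaces under the corresponding restriction. Ceng, Liou, Wen and Lo [3] kept it when they solved the hierarchical variational inequality (HVI)
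$$x^*\in\mathcal F,\qquad\langle Fx^*,j(x-x^*)\rangle\geqslant0,\quad\forall x\in\mathcal F:=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\cap\mathrm{GSVI}(C,A,B),\tag{1.4}$$
where the $T_i$ are nonexpansive self-mappings of $C$.

The numbers $\lambda,\mu$ cannot be reduced at will as step sizes can, because the solutions of (1.1) depend on them. Thus (1.3) limits which problems are covered. This raises the question of which systems can be solved efficiently by any method at all.

We answer this question for pointwise constraints in $L_2$. For closed convex, non-affine $K\subset\mathbf R^d$, the exact condition is
$$\lambda\mu+c(K)\,|\lambda-2\alpha|\,|\mu-2\beta|\leqslant4\alpha\beta,\tag{1.5}$$
where $c(K)\in[0,1]$ is defined in (2.2) below.

| $K$ | $c(K)$ | Condition (1.5) |
|---|---|---|
| box or orthant | $0$ | $\lambda\mu\leqslant4\alpha\beta$ |
| equilateral triangle | $1/2$ | $\lambda\mu+\frac12\lvert\lambda-2\alpha\rvert\lvert\mu-2\beta\rvert\leqslant4\alpha\beta$ |
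| any nonpolyhedral set | $1$ | $\lambda/\alpha+\mu/\beta\leqslant4$ |

Under (1.5), we replace $G$ by a nonexpansive mapping on pairs. This gives a dimension-free rate and a strongly convergent method for (1.4). When (1.5) fails, the GSVI can simulate arbitrary Lipschitz fixed point problems on a cube, and it inherits their difficulty. The dichotomy and its $L_p$ version are Theorem 3.6. Theorem 3.8 shows that small $\lambda,\mu$ do not help when the mappings are only known to be monotone and Lipschitz. Theorem 3.9 treats the HVI in Hilbert spaces.

Sufficiency of the last condition in the table is elementary, since (1.1) is then a monotone variational inequality on $C\times C$. The main contributions are the larger regions for polyhedra, where this monotonicity is lost, and the matching lower bounds for every $K$.

## 2. Preliminaries and algorithms

Let $\Omega$ be a probability space, and let $\Omega_n$ denote $n$ points with equal weights. Let $K\subset\mathbf R^d$ be nonempty, closed and convex, with Euclidean projection $P_K$. Put
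$$X=L_p(\Omega;\mathbf R^d),\qquad C=\{x\in X:x(\omega)\in K\text{ a.e.}\}.$$
We work in one of two cases.

- **Case I:** $p=2$ and $d\geqslant1$.
- **Case II:** $1<p<\infty$ and $d=1$.

The symbol $|\cdot|$ denotes the $\ell_p$-norm of a finite vector. In both cases $\Pi_C$ is $P_K$ applied pointwise. The errors of a pair $(x,y)$ are
$$e_1=x-\Pi_C(y-\lambda Ay),\qquad e_2=y-\Pi_C(x-\mu Bx).$$
The pair is an *$\varepsilon$-solution* if $\|e_1\|+\|e_2\|\leqslant\varepsilon$.

For $\sigma,\tau>0$, let $\mathcal S(\sigma,\tau)$ be the class of systems (1.1) with
$$\lambda A=\sigma(I-S_A),\qquad\mu B=\tau(I-S_B),\qquad S_A,S_B:X\to X\text{ nonexpansive}.\tag{2.1}$$
This class grows with $\sigma$ and $\tau$. We always write $a=1-\sigma$ and $b=1-\tau$.

In a Hilbert space, (2.1) with $\sigma=\lambda/(2\alpha)$ and $\tau=\mu/(2\beta)$ says exactly that $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone. In a 2-uniformly smooth space with smoothness constant $\kappa$, inverse-strong accretivity implies (2.1) with $\sigma=\kappa^2\lambda/\alpha$ and $\tau=\kappa^2\mu/\beta$; see [3, Proposition 2.4].

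For subspaces $L_1,L_2\subset\mathbf R^d$, the cosine of the Friedrichs angle [6] is
$$c(L_1,L_2)=\sup\{\langle w_1,w_2\rangle:w_i\in L_i\cap(L_1\cap L_2)^\perp,\ |w_i|\leqslant1\}.$$
Let $N_K(z)$ be the normal cone at $z\in K$. We call $L(z)=N_K(z)^\perp$ the *tangent subspace* at $z$, and we set
$$c(K)=\sup_{z_1,z_2\in K}c(L(z_1),L(z_2)).\tag{2.2}$$
For a polyhedron, the tangent subspaces are the direction spaces of the faces.

Buong and Phuong [2] introduced the mappings
$$V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad\alpha_i\in(0,1),\quad\sum_i\alpha_i<\infty.\tag{2.3}$$
They enter the following version of Yamada's hybrid steepest-descent method [18].

**Algorithm 2.1** ([3, (3.15)]). Starting from $x_1\in X$, compute
$$x_{k+1}=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)\big(\beta_kx_k+(1-\beta_k)V_kGx_k\big).$$

By [3, Theorem 3.11], this converges strongly to the solution of (1.4) in strictly convex, 2-uniformly smooth spaces, for suitable $F$ and control sequences, provided $\lambda<\alpha/\kappa^2$ and $\mu<\beta/\kappa^2$.

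In Hilbert spaces, the composition rules for conically averaged mappings [1, 7] go somewhat beyond (1.3). Applied to the four factors of $G$ with $\tau<1$, they allow $\sigma<(3-2\tau)/(2-\tau)$, a bound below $3/2$. For boxes, (1.5) allows every $\sigma\leqslant1/\tau$.

For the lower bounds, an *algorithm* knows $K$, $\Omega$ and the class of systems. It may use randomness and unlimited computation. It learns about a particular system by evaluating $\lambda A$ and $\mu B$ exactly at points of its choice. A *circuit* uses rational constants, addition, multiplication by rational constants, and maxima.

**Definition 2.2.** A class of systems is *hard over $K$* if there are $\varepsilon,M>0$ with the following properties.

- (N1) For $\Omega=[0,1]$, some system in the class has no $\varepsilon$-solution.
- (N2) Let $\Omega=\Omega_n$ with $n$ even and large. Every algorithm making at most $e^{n/600}$ evaluations fails, with probability greater than $1/2$, to find an $\varepsilon$-solution of some system in the class. That system has an exact solution with $\|x^*\|+\|y^*\|\leqslant M$.
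- (N3) It is PPAD-hard to find an $\varepsilon n^{-1/p}$-solution on $\Omega_n$, given circuits for $\lambda A,\mu B$ and the promise that the system is solvable and belongs to the class.

The next four lemmas collect known facts.

**Lemma 2.3** ([8]). *A nonexpansive self-mapping of a nonempty closed convex subset of a uniformly convex Banach space has a closed convex fixed point set, which is nonempty if the subset is bounded. In a Hilbert space, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$ for such a mapping $T$.*

**Lemma 2.4** ([17]). *Let $s_k\geqslant0$ and $s_{k+1}\leqslant(1-t_k)s_k+t_k\delta_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup\delta_k\leqslant0$. Then $s_k\to0$.*

**Lemma 2.5.** *Let $K\subset\mathbf R^d$ be nonempty, closed and convex.*

(i) ([9, Proposition III.5.3.5]) *If $z\in K$ has tangent cone $T$, then $P_K(z+tw)=z+tP_Tw+o(t)$ as $t\downarrow0$.*

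(ii) ([13, Theorem 18.8]) *Within its affine hull, $K$ is the intersection of the supporting half-spaces at those boundary points where the supporting hyperplane is unique.*

**Lemma 2.6** ([5]). *The following problem, Pure-Circuit, is complete for the class PPAD of [12]. Each of finitely many nodes is an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied. There are two kinds of gates.*

- *A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.*
- *A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.*

We also need difficult self-mappings of a cube. The hidden path construction below goes back to Lin and Sternfeld [11] and to Hirsch, Papadimitriou and Vavasis [10]. Rubinstein [14] developed it for the Euclidean norm. We include a proof that covers every $p$. From now on, $[t]=\max\{-1,\min\{t,1\}\}$ and $r=10^{-3}$.

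**Lemma 2.7.** *Let $Z=\{z\in L_p(\Omega'):|z|\leqslant1\text{ a.e.}\}$. There is an absolute constant $\ell$ for which the following statements about $\ell$-Lipschitz mappings $\Phi:Z\to Z$ hold.*

(i) *For $\Omega'=[0,1]$, some $\Phi$ satisfies $\|z-\Phi z\|\geqslant r$ for all $z\in Z$.*

(ii) *For $\Omega'=\Omega_m$ with $m$ large, every randomized algorithm making at most $e^{m/300}$ evaluations fails for some $\Phi$, with probability greater than $1/2$, to find $z$ with $\|z-\Phi z\|<r$.*

(iii) *For $\Omega'=\Omega_m$ and $\Phi$ given by a circuit, it is PPAD-hard to find $z$ with $\|z-\Phi z\|_\infty\leqslant1/2$.*

*Proof.* Let $w_1,\dots,w_J$ be functions with values $\pm1$, where $J=\infty$ is allowed, such that
$$\Big|\int w_iw_k\Big|\leqslant\tfrac16\quad(i\ne k).\tag{2.4}$$
Integrating against the function with the largest coefficient gives
$$\Big\|\sum c_iw_i\Big\|\geqslant\tfrac12\max|c_i|\quad\text{if at most four }c_i\text{ are nonzero}.\tag{2.5}$$
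Put $w_0=0$. Let $\Gamma$ be the piecewise affine path with $\Gamma(i)=w_i$, extended by constants outside $[0,J]$. It is 2-Lipschitz.

For $s,t\in[0,J]$, the interpolation coefficients $c_i$, $i\geqslant0$, of $\Gamma(s)-\Gamma(t)$ satisfy $\sum c_i=0$ and $\sum|c_i|\geqslant\min\{|s-t|,1\}$. At least half of the latter sum comes from indices $i\geqslant1$. Hence (2.5) yields
$$\|\Gamma(s)-\Gamma(t)\|\geqslant\tfrac1{16}\min\{|s-t|,1\}.\tag{2.6}$$

Let $\rho(z)$ be the distance from $z$ to the path. Put $\mathcal I(z)=\{s\in[0,J]:\|z-\Gamma(s)\|<4r\}$, a set of diameter at most $128r$. When $\rho(z)\leqslant3r$, let $t(z)$ be the mean of $s\in[0,J]$ with respect to the weight $(4r-\|z-\Gamma(s)\|)_+$. The total weight is at least $r^2/4$.

If $z,z'$ are two such points with $\|z-z'\|\leqslant r$, their weights are supported in a common interval of length one and differ by at most $\|z-z'\|$. Thus $|t(z)-t(z')|\leqslant4r^{-2}\|z-z'\|$.

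Let $\chi_1$ equal $3$ on $[0,r]$ and $-3$ on $[2r,\infty)$. Let $\chi_2$ equal $1$ on $[0,2r]$ and $0$ on $[3r,\infty)$. Interpolate both affinely, and define
$$\Phi z=\chi_2(\rho(z))\,\Gamma\big(t(z)+\chi_1(\rho(z))\big)\quad\text{if }\rho(z)\leqslant3r,\qquad\Phi z=0\quad\text{otherwise}.$$
The estimate for $t$, the vanishing of $\chi_2$ at $3r$, and the bound $\|\Phi z\|\leqslant1$ show that $\Phi:Z\to Z$ has an absolute Lipschitz constant.

We claim that $\|z-\Phi z\|\geqslant r$ whenever $\mathcal I(z)\subset[0,J-4]$. Let $\Gamma(s)$, $s\in[0,J]$, be a point of the path nearest to $z$. There are three cases.

- If $\rho(z)\leqslant r$, then $\Phi z=\Gamma(t(z)+3)$, which is at distance at least $1/16$ from $\Gamma(s)$.
- If $\rho(z)\geqslant r$ and $\Phi z$ lies on the path, the claim is immediate.
- Otherwise $2r<\rho(z)<3r$ and $t(z)>3$. Then $\Phi z$ involves only indices below $t(z)-2$, whereas $\Gamma(s)$ has a coefficient of at least $1/2$ at an index above $t(z)-1$. By (2.5), $\|\Gamma(s)-\Phi z\|\geqslant1/4$.

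This proves the claim. The Rademacher functions, with $J=\infty$, now give (i).

For (ii), take $J=\lfloor e^{m/200}\rfloor$ independent random sign vectors. By Hoeffding's inequality, (2.4) fails with probability at most $J^2e^{-m/72}=o(1)$. Under (2.4), if $s\in\mathcal I(z)$ and $s\geqslant1$, a nearest integer $i$ to $s$ satisfies
$$\int zw_i\geqslant\tfrac12-\tfrac1{12}-4r>\tfrac13 .$$
Consequently, if $\int zw_i\leqslant1/3$ for all $i>k$, then $\mathcal I(z)\subset[0,k+1)$. In that event $\Phi z$ can be computed from the path truncated at $w_{k+4}$.

Fix a deterministic algorithm with $N\leqslant e^{m/300}$ queries. Answer its $k$th query $z_k$ using the path truncated at $w_{4k}$, or answer $0$ if these vectors violate (2.4). Call its output $z_{N+1}$. Each $z_k$ is independent of the $w_i$ with $i>4(k-1)$. Therefore, outside an event of probability at most $(N+1)Je^{-m/18}=o(1)$, we have $\int z_kw_i\leqslant1/3$ for all such $k$ and $i$.

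Outside the two exceptional events, this run is the true run on $\Phi$, and $\mathcal I(z_{N+1})\subset[0,4N+1)\subset[0,J-4]$. So the algorithm fails. Averaging over the random choices of a randomized algorithm proves (ii).

For (iii), we may assume that each node in Lemma 2.6 is used as an input at most once. Indeed, repeated uses can be replaced by the leaves of a tree of PURIFY gates, which copies the values $0$ and $1$. Define the coordinates of $\Phi z$ to be $[-2\max\{z_u,z_v\}]$ at the output of a NOR gate with inputs $u,v$, and $[4z_u+1]$ and $[4z_u-1]$ at the outputs of a PURIFY gate with input $u$. This mapping is 8-Lipschitz. Read values $\leqslant-1/2$ as $0$, values $\geqslant1/2$ as $1$, and all others as $\bot$. Then every $z$ with $\|z-\Phi z\|_\infty\leqslant1/2$ satisfies all gates. □

When $\Omega$ consists of two copies of $\Omega'$, we identify $X$ with $L_p(\Omega';\mathbf R^{2d})$, and the constraint becomes $x(\omega)\in K^2$. Norms change by the factor $2^{1/p}$, and Lipschitz constants do not change. A *fixed map* will mean a map given by a circuit independent of $\Phi$ and $\Omega'$, applied pointwise.

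**Lemma 2.8.** *A class is hard over $K$ if there is $M>0$ such that each $\ell$-Lipschitz $\Phi:Z\to Z$, for $\Omega'=[0,1]$ or $\Omega_m$, has an associated system in the class on $L_p(\Omega';\mathbf R^{2d})$ satisfying the following conditions.*

- (S1) *Each of $\lambda A,\mu B$ is computed by fixed maps and at most one evaluation of $\Phi$.*
- (S2) *A fixed map sends every pair $(x,y)$ to some $z\in Z$ with $|z-\Phi z|\leqslant r/2+M(|e_1|+|e_2|)$ a.e.*
- (S3) *For finite $\Omega'$, there is a solution with $|x^*|+|y^*|\leqslant M$ pointwise.*

*Proof.* Choose $\varepsilon<r/(4M)$. By (S2), an $\varepsilon$-solution yields $\|z-\Phi z\|\leqslant r/2+2M\varepsilon<r$. For $n=2m$, an $\varepsilon n^{-1/p}$-solution has $|e_1|+|e_2|\leqslant\varepsilon$ pointwise, so it yields $\|z-\Phi z\|_\infty<r$. With (S1) and (S3), the three parts of Lemma 2.7 give (N1)–(N3). □

## 3. Iterative algorithms and complexity criteria

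In this section we separate the known part of (1.2) from the unknown mappings $S_A,S_B$. The idea is that of a loop transformation in feedback theory [20]. We then show that a single inequality for the known part decides between fast convergence and hardness.

We begin with the auxiliary results.

**Lemma 3.1.** *Let $D$ be a nonempty closed convex subset of a Hilbert space, and let $ab<1$. For every $(u,v)$, the system*
$$x=P_D(ay+\sigma u),\qquad y=P_D(bx+\tau v)\tag{3.1}$$
*has a unique solution $R_D(u,v)$, and $R_D$ is Lipschitz. For an arbitrary pair $(x,y)$, let $E$ be the sum of the norms of its two errors in (3.1). Then*
$$M_0^{-1}E\leqslant\|(x,y)-R_D(u,v)\|\leqslant M_0E,\tag{3.2}$$
*where $M_0$ depends only on $\sigma,\tau$.*

*Proof.* If $|ab|<1$, then $x\mapsto P_D(aP_D(bx+\tau v)+\sigma u)$ is a contraction that is Lipschitz in $(u,v)$. If $ab<0$, then (3.1) is the variational inequality on $D\times D$ for
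$$(x,y)\mapsto\big(|b|(x-ay-\sigma u),\ |a|(y-bx-\tau v)\big).$$
This affine mapping is strongly monotone, because $|b|a+|a|b=0$. In both cases we get existence, uniqueness and a Lipschitz constant depending only on $\sigma,\tau$.

The first inequality in (3.2) holds because $P_D$ is nonexpansive. If the errors are $e_1,e_2$, then
$$(x-e_1,y-e_2)=R_D(u+ae_2/\sigma,\ v+be_1/\tau),$$
which gives the second. □

Call $(\sigma,\tau)$ *admissible for $K$* if $ab<1$ and the increments of $(x,y)=R_K(u,v)$ always satisfy
$$\tau|\Delta x|^p+\sigma|\Delta y|^p\leqslant\sigma|\Delta u|^p+\tau|\Delta v|^p.\tag{3.3}$$
With $p=2$, we use the same term for closed convex subsets of any Hilbert space. Note that (3.1) for $K$ means that $x,y\in K$ and
$$\sigma u=x-ay+\nu_1,\qquad\tau v=y-bx+\nu_2,\qquad\nu_1\in N_K(x),\quad\nu_2\in N_K(y).\tag{3.4}$$

**Lemma 3.2.** *Let $ab<1$. If $(\sigma,\tau)$ is admissible for $K$, then any two tangent subspaces $L_1,L_2$, with orthogonal projections $P_1,P_2$, satisfy*
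$$\tau|x|^p+\sigma|y|^p\leqslant\sigma^{1-p}|x-aP_1y|^p+\tau^{1-p}|y-bP_2x|^p,\quad\forall x\in L_1,\ y\in L_2.\tag{3.5}$$
*For polyhedral $K$, the converse holds.*

*Proof.* Let $L_i=L(z_i)$, $x\in L_1$ and $y\in L_2$. Since $N_K(z_1)$ spans $L_1^\perp$, we can write $a(y-P_1y)=\nu^+-\nu^-$ with $\nu^\pm\in N_K(z_1)$. By Lemma 2.5 (i),
$$P_K(z_1+t(x+\nu^+))=z_1+tx+o(t),$$
and this point has a normal vector $t\nu^++o(t)$. Compare it with the point $z_1$ and its normal vector $t\nu^-$. Make the same construction at $z_2$, using $b(x-P_2x)$.

Through (3.4), we obtain two solutions of (3.1) whose increments, up to $o(t)$, are
$$\Delta x=tx,\quad\Delta y=ty,\quad\sigma\Delta u=t(x-aP_1y),\quad\tau\Delta v=t(y-bP_2x).$$
Dividing (3.3) by $t^p$ and letting $t\downarrow0$ gives (3.5).

Now let $K$ be polyhedral. For two faces $F_1,F_2$, consider the set of $(u,v)$ with $R_K(u,v)\in\mathrm{ri}F_1\times\mathrm{ri}F_2$. The normal cone is constant on the relative interior of a face, so this set is convex by (3.4). Let $L_i$ be the direction space of $F_i$. Increments within the set satisfy
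$$\Delta x\in L_1,\quad\Delta y\in L_2,\quad\sigma P_1\Delta u=\Delta x-aP_1\Delta y,\quad\tau P_2\Delta v=\Delta y-bP_2\Delta x.$$
Thus (3.5) gives (3.3) on each such set. These finitely many convex sets divide any segment into finitely many intervals. Continuity and the triangle inequality give (3.3) everywhere. □

**Proposition 3.3.** *In Case I, let $K$ not be an affine subspace. Then $(\sigma,\tau)$ is admissible for $K$ if and only if*
$$\sigma\tau+c(K)|1-\sigma||1-\tau|\leqslant1.\tag{3.6}$$
*If $K$ is not polyhedral, then $c(K)=1$. Pairs with $\sigma+\tau\leqslant2$ are admissible for every nonempty closed convex subset of a Hilbert space.*

*Proof.* Both (3.6) and $\sigma+\tau\leqslant2$ imply $\sigma\tau\leqslant1$, and hence $ab<1$. So we may assume $ab<1$ throughout.

Expanding (3.4), with every letter now denoting an increment, gives
$$\begin{aligned}\sigma|u|^2+\tau|v|^2-\tau|x|^2-\sigma|y|^2={}&2\langle\nu_1,x\rangle+2\langle\nu_2,y\rangle+\sigma|u-x|^2\\&+\tau|v-y|^2+(2-\sigma-\tau)|x-y|^2.\end{aligned}\tag{3.7}$$
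Normal cones are monotone, so the last assertion follows.

If $K$ is not polyhedral, Lemma 2.5 (ii) provides infinitely many distinct unit normals to tangent hyperplanes within the affine hull. Two of them make an arbitrarily small nonzero angle, which is also the Friedrichs angle of the hyperplanes. Hence $c(K)=1$. In this case (3.6) is equivalent to $\sigma+\tau\leqslant2$, so it is sufficient.

It remains to analyze (3.5). By the singular value decomposition, $L_1$ and $L_2$ have orthonormal bases whose matrix of mutual inner products is diagonal, with entries $t_i\in[0,1]$. The largest entry below $1$ is $c(L_1,L_2)$, and $c(L_1,L_2)=0$ if there is no such entry. In these bases, the right side of (3.5) minus the left side is a sum of forms
$$q_t(\xi,\eta)=\frac{(\xi-at\eta)^2}{\sigma}+\frac{(\eta-bt\xi)^2}{\tau}-\tau\xi^2-\sigma\eta^2$$
in separate variables, with $t=t_i$. An unpaired basis vector contributes $q_0(\xi,0)$ or $q_0(0,\eta)$.

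Put $g=1-\sigma\tau$ and $h=1/\sigma+1/\tau-2$. The matrix of $q_t$ is
$$\begin{pmatrix}t^2h+(1-t^2)g/\sigma&-th\\-th&t^2h+(1-t^2)g/\tau\end{pmatrix}.$$
Using $\sigma\tau h=g-ab$ and $2-\sigma-\tau=g+ab$, we find its determinant to be
$$\frac{1-t^2}{\sigma\tau}\,\big(g^2-t^2a^2b^2\big).\tag{3.8}$$

Suppose that (3.6) holds. Then $g\geqslant0$ and $h\geqslant2/\sqrt{\sigma\tau}-2\geqslant0$, so the diagonal entries are nonnegative. The determinant is nonnegative for $t=1$ and for $t\leqslant c(K)$. Thus (3.5) holds, and Lemma 3.2 proves sufficiency for polyhedra.

Suppose that (3.6) fails. If $g<0$, take $z_1$ in the relative interior of $K$ and $z_2$ on its relative boundary. Then $L_2\subsetneq L_1$, and (3.5) fails for $y=0$ and any nonzero $x\in L_1\cap L_2^\perp$. If $g\geqslant0$, there are tangent subspaces with $g/|ab|<t:=c(L_1,L_2)<1$. Then (3.8) is negative, and (3.5) fails again. □

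**Proposition 3.4.** *In Case II, let $K$ be a closed interval other than a point or $\mathbf R$. Then $(\sigma,\tau)$ is admissible if and only if*
$$\sigma^{p-1}\tau\leqslant1,\qquad\sigma\tau^{p-1}\leqslant1,\tag{3.9}$$
*and*
$$\tau|x|^p+\sigma|y|^p\leqslant\sigma\Big|y+\frac{x-y}\sigma\Big|^p+\tau\Big|x-\frac{x-y}\tau\Big|^p,\quad\forall x,y\in\mathbf R.\tag{3.10}$$
*There is $\tau_p>0$ such that (3.10) holds whenever $\min\{\sigma,\tau\}\leqslant\tau_p$.*

*Proof.* The tangent subspaces are $\{0\}$ and $\mathbf R$, so (3.5) consists of (3.9) and (3.10). Moreover, (3.9) implies $\sigma\tau\leqslant1$ and hence $ab<1$. Lemma 3.2 gives the equivalence.

For the last assertion, we may assume by symmetry that $\tau\leqslant1$ is the small parameter. Let $f=|\cdot|^p$ and $w=x-y\neq0$. We use convexity of $f$ and the standard estimates
$$f(x+s)-f(x)-f'(x)s\geqslant c_p(|x|+|s|)^{p-2}s^2,\qquad(f'(x)-f'(y))w\leqslant C_p(|x|+|w|)^{p-2}w^2.$$
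They show that the right side of (3.10) minus the left side is at least
$$\big(c_p\tau^{-\min\{1,p-1\}}-C_p\big)(|x|+|w|)^{p-2}w^2.$$
This is nonnegative for small $\tau$, whatever $\sigma$ is. □

The next lemma turns any violation of (3.3) into two scalar feedback channels, each with room for a Lipschitz perturbation.

**Lemma 3.5.** *In Case I or II, suppose that $ab<1$ and that $(\sigma,\tau)$ is not admissible for $K$. Then there are $\ell_0\in(0,1)$ and $k_1,k_2\in\mathbf R$ with the following property. For each $\varepsilon'>0$, there are affine maps $U_1,U_2:\mathbf R\to\mathbf R^{2d}$ and $\xi,\eta:\mathbf R^{2d}\to\mathbf R$ such that*
$$\mathrm{Lip}(U_1)\mathrm{Lip}(\eta)<\ell_0,\qquad\mathrm{Lip}(U_2)\mathrm{Lip}(\xi)<\ell_0,$$
*and, for all $\varphi,\psi\in[-1,1]$, the pair $(x,y)=R_{K^2}(U_1\varphi,U_2\psi)$ satisfies*
$$|\eta(y)-\varphi-k_1(\psi-\varphi)|<\varepsilon',\qquad|\xi(x)-\psi-k_2(\varphi-\psi)|<\varepsilon'.\tag{3.11}$$

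*Proof.* The mapping $R_K$ is Lipschitz and violates (3.3). By Rademacher's theorem, it has a point of differentiability at which the derivative sends some $(\dot u,\dot v)$ to $(\dot x,\dot y)$ with $D_1+D_2>0$, where
$$D_1=\sigma(|\dot y|^p-|\dot u|^p),\qquad D_2=\tau(|\dot x|^p-|\dot v|^p).$$

We use the second copy of $K$ to make both numbers positive. Since (3.3) fails, $K$ is not a point. Let $z_0\in\mathrm{ri}K$, and let $e$ be a unit vector parallel to $\mathrm{aff}K$. Near $(z_0,z_0)$, the mapping $R_K$ agrees with the affine mapping $R_{\mathrm{aff}K}$. For all real $s,w$, its derivative there sends
$$\big((s+w/\sigma)e,\ (s+w-w/\tau)e\big)\quad\text{to}\quad\big((s+w)e,\ se\big).$$
Put $k=(D_1-D_2)/2$ and $w=k/(ps^{p-1})$, and let $s\to\infty$. The two numbers belonging to this second direction tend to $-k$ and $k$. The numbers add over the two factors of $K^2$, so both totals tend to $(D_1+D_2)/2>0$.

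Hence $R_{K^2}$ is differentiable at some point $(u_0,v_0)$, with value $(x_0,y_0)$, and its derivative there sends some $(\dot u,\dot v)$ to $(\dot x,\dot y)$ with
$$|\dot u|<\ell_0|\dot y|,\qquad|\dot v|<\ell_0|\dot x|,\qquad\ell_0<1.$$
Choose linear functionals $\xi_0,\eta_0$ of norms $1/|\dot x|$ and $1/|\dot y|$ with $\xi_0(\dot x)=\eta_0(\dot y)=1$. For $\delta>0$, put
$$U_1\varphi=u_0+\delta\varphi\dot u,\quad U_2\psi=v_0+\delta\psi\dot v,\quad\xi(x)=\frac{\xi_0(x-x_0)}\delta,\quad\eta(y)=\frac{\eta_0(y-y_0)}\delta .$$
The Lipschitz bounds hold for every $\delta$. As $\delta\to0$, the quantities $\eta(y)$ and $\xi(x)$ converge uniformly on $[-1,1]^2$ to linear forms in $(\varphi,\psi)$ that equal $1$ at $(1,1)$. These forms determine $k_1,k_2$, and (3.11) holds for small $\delta$. □

We can now prove the dichotomy. When $ab<1$, let $R_C$ denote $R_K$ applied pointwise, and define
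$$W(x,y)=R_C(S_Ay,S_Bx),\qquad\|(x,y)\|_*=(\tau\|x\|^p+\sigma\|y\|^p)^{1/p}.\tag{3.12}$$
Computing $W$ takes one evaluation of $A$ and one of $B$. The remaining work is the known problem (3.1), of size $2d$, at each point. For polyhedral $K$, its solution is a piecewise affine function of $(u,v)$.

**Theorem 3.6.** *Let $K$ not be an affine subspace, and let $\sigma,\tau>0$. Let* (C) *denote condition (3.6) in Case I, and conditions (3.9)–(3.10) in Case II.*

(a) *Suppose that* (C) *holds. For every $\Omega$ and every system in $\mathcal S(\sigma,\tau)$, the mapping $W$ is nonexpansive for $\|\cdot\|_*$, and $\mathrm{Fix}(W)$ is the solution set of (1.1). This set is closed and convex, and it is nonempty if $K$ is bounded. If $z^*$ is a solution and $z_0\in X\times X$, then*
$$z_k=\frac2{k+2}z_0+\frac k{k+2}Wz_{k-1}\qquad(k\geqslant1)\tag{3.13}$$
*is an $(M\|z_0-z^*\|_*/k)$-solution, where $M$ depends only on $\sigma,\tau,p$.*

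(b) *Suppose that* (C) *fails. Then $\mathcal S(\sigma,\tau)$ is hard over $K$ in the sense of Definition 2.2. This remains true if $A$ and $B$ are required to be strongly accretive.*

*Proof.* (a) By Propositions 3.3 and 3.4, the pair is admissible. Integrating (3.3) and using the nonexpansiveness of $S_A,S_B$ shows that $W$ is nonexpansive. By (2.1) and Lemma 3.1, its fixed points are exactly the solutions of (1.2). The norm $\|\cdot\|_*$ is uniformly convex and $W$ takes values in $C\times C$, so Lemma 2.3 applies.

For the rate, we use the argument of Sabach and Shtern [15]. Put $D=2\|z_0-z^*\|_*$. By induction, $\|z_k-z^*\|_*\leqslant D/2$, and therefore $\|Wz_k-z_0\|_*\leqslant D$. Consequently,
$$\|z_{k+1}-z_k\|_*\leqslant\frac{k+1}{k+3}\|z_k-z_{k-1}\|_*+\frac{2D}{(k+2)(k+3)}.$$
A second induction gives $\|z_{k+1}-z_k\|_*\leqslant2D/(k+3)$. Hence $\|z_k-Wz_k\|_*\leqslant4D/(k+3)$. Applying (3.2) pointwise proves (a).

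(b) If $ab\geqslant1$, then $\sigma,\tau>1$. Replacing $\tau$ by $1$ makes the class smaller, and (C) still fails. So we may assume $ab<1$. Failure of (C) is an open condition, so after a further small decrease we may assume that $\sigma,\tau$ are rational.

We verify the hypotheses of Lemma 2.8. Take $\ell_0,k_1,k_2$ from Lemma 3.5, and choose a rational $\theta\in(0,1)$ with $\ell_0(1+\theta\ell)<1$. For an $\ell$-Lipschitz $\Phi:Z\to Z$, put
$$\Theta=(1-\theta)I+\theta\Phi:Z\to Z.$$
Let $U_1,U_2,\xi,\eta$ correspond to a number $\varepsilon'$ to be chosen below. For $x,y\in L_p(\Omega';\mathbf R^{2d})$, define $z,\varphi,\psi\in Z$ by
$$\begin{aligned}&z=[\eta(y)],&&\varphi=\Theta z,&&\psi=[\xi(x)],&&\text{if }k_2>0,\\&z=[\xi(x)/(1-k_2)],&&\varphi=0,&&\psi=\Theta z,&&\text{if }k_2\leqslant0.\end{aligned}$$
In both cases $\varphi$ depends only on $y$, and $\psi$ only on $x$. We may therefore set
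$$S_Ay=U_1\varphi,\qquad S_Bx=U_2\psi .$$
These mappings have Lipschitz constants at most $\ell_0(1+\theta\ell)<1$. Thus (2.1) defines a system in $\mathcal S(\sigma,\tau)$ with strongly accretive $A,B$.

The inequalities in Lemma 3.5 are strict and $[-1,1]^2$ is compact. Hence the affine maps that occur here, including $\xi/(1-k_2)$ in the second case, may be chosen with rational coefficients. This gives (S1).

The values of $S_A,S_B$, and therefore those of $W$, are pointwise bounded by a constant independent of $\Phi$ and $\Omega'$. Brouwer's theorem gives (S3).

To prove (S2), fix $(x,y)$ and put $E=|e_1|+|e_2|$. At each point of $\Omega'$, (3.2) shows that $(x,y)$ lies within a constant multiple of $E$ from $R_{K^2}(U_1\varphi,U_2\psi)$. Hence both left sides of (3.11), evaluated at $(x,y)$, are at most
$$\Lambda:=\varepsilon'+M_1E,$$
where $M_1$ does not depend on $\Phi$ or $\Omega'$.

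Suppose that $k_2>0$. Since $\psi$ is the projection of $\xi(x)$ onto $[-1,1]$, we have $(\xi(x)-\psi)(\varphi-\psi)\leqslant0$. The second estimate then gives $k_2|\varphi-\psi|\leqslant\Lambda$, and the first gives
$$\theta|z-\Phi z|=|z-\varphi|\leqslant|\eta(y)-\varphi|\leqslant(1+|k_1|/k_2)\Lambda .$$
Suppose that $k_2\leqslant0$. The second estimate reads $|\xi(x)-(1-k_2)\psi|\leqslant\Lambda$, and so
$$\theta|z-\Phi z|=|z-\psi|\leqslant\Lambda .$$
The numbers $\theta,k_1,k_2$ do not depend on $\varepsilon'$. A sufficiently small $\varepsilon'$ therefore gives (S2), and Lemma 2.8 completes the proof. □

**Corollary 3.7.** *In Case I, let $K$ not be an affine subspace, and fix $\alpha,\beta,\lambda,\mu>0$. Consider the systems (1.1) with $\alpha$- and $\beta$-inverse-strongly monotone $A$ and $B$. Under (1.5), they satisfy the conclusions of Theorem 3.6 (a). Otherwise, they form a hard class. In particular, for compact $K$ and $\Omega=[0,1]$, all of them are solvable if and only if (1.5) holds.*

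*Proof.* Put $\sigma=\lambda/(2\alpha)$ and $\tau=\mu/(2\beta)$. Then (3.6) becomes (1.5). □

For a single variational inequality in a Hilbert space, extragradient methods need only monotonicity and Lipschitz continuity. For the GSVI these assumptions do not suffice, however small $\lambda$ and $\mu$ are.

**Theorem 3.8.** *In Case I, let $K$ have nonempty interior. For all $\lambda,\mu,L>0$, the systems (1.1) with monotone, $L$-Lipschitz $A$ and $B$ form a hard class over $K$.*

*Proof.* After a rational translation, $K^2$ contains a closed ball $D$ with center $0$ and rational radius $\delta$. Choose $0<\zeta\leqslant\min\{1,\lambda L/2,\mu L/2\}$ with rational sine and cosine. Define a rotation of $\mathbf R^d\times\mathbf R^d$ by
$$O(w_1,w_2)=(w_1\cos\zeta-w_2\sin\zeta,\ w_1\sin\zeta+w_2\cos\zeta).$$
Choose a rational $\theta>0$ with $\theta(1+\ell)<1-\cos\zeta$, and a coordinate vector $e\in\mathbf R^{2d}$. Given $\Phi$, put
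$$z(w)=[\langle w,e\rangle/\delta],\qquad\Psi w=\delta\,\Phi(z(w))\,e,$$
where the inner product is taken pointwise. Then $\Psi$ is $\ell$-Lipschitz and takes values pointwise in $D$. Define
$$\mu B=I-O,\qquad\lambda A=I-\big((1-\theta)I+\theta\Psi\big)O^{-1}.$$
The mappings $I-O^{\pm1}$ are $\zeta$-Lipschitz and $(1-\cos\zeta)$-strongly monotone. By the choice of $\theta$ and $\zeta$, both $A$ and $B$ are monotone and $L$-Lipschitz. Condition (S1) is clear. The mapping $G$ preserves the set of $D$-valued functions, so Brouwer's theorem gives (S3).

Fix $(x,y)$, and put $w=O^{-1}y$ and $E=|e_1|+|e_2|$. The distance $d_D$ to $D$ is convex, invariant under $O$, and not increased by $P_{K^2}$. Pointwise, we therefore have
$$d_D(w)\leqslant d_D(x)+|e_2|,\qquad d_D(x)\leqslant(1-\theta)d_D(w)+|e_1|.$$
So both distances are at most $E/\theta$. The projection $P_{K^2}$ moves a point by at most its distance to $D$. Hence
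$$\theta|w-\Psi w|\leqslant|y-Ox|+|x-(1-\theta)w-\theta\Psi w|\leqslant E+2E/\theta .$$
Finally, $z(\Psi w)=\Phi(z(w))$, so $|z(w)-\Phi(z(w))|\leqslant|w-\Psi w|/\delta$. This proves (S2), and Lemma 2.8 applies. □

Our last theorem solves the HVI in Hilbert spaces for all admissible parameters, including those on the boundary. It applies to pointwise constraints under (1.5), and to arbitrary closed convex sets when $\sigma+\tau\leqslant2$.

**Theorem 3.9.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $(\sigma,\tau)$ be admissible for $C$. Let $A,B$ satisfy (2.1), and define $W$ by (3.12) with $p=2$. Let $T_i:C\to C$ be nonexpansive with $\mathcal F\ne\emptyset$, and define $V_k$ by (2.3). Let $F:H\to H$ be strongly monotone and Lipschitz. From any $x_1,y_1\in H$, generate*
$$\begin{cases}(\bar x_k,\bar y_k)=W(x_k,y_k),\\ x_{k+1}=\frac12(x_k+V_k\bar x_k)-\gamma_kFx_k,\\ y_{k+1}=\frac12(y_k+\bar y_k),\end{cases}$$
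*where $\gamma_k>0$ satisfy*

(C1) $\gamma_k\to0$;

(C2) $\sum_k\gamma_k=\infty$.

*Then $x_k$ converges strongly to the unique solution $x^*$ of (1.4), and $y_k\to y^*:=P_C(x^*-\mu Bx^*)$.*

*Proof.* As in Theorem 3.6, $W$ is nonexpansive and its fixed points are the solutions of (1.1). The set $\mathrm{GSVI}(C,A,B)=\mathrm{Fix}(G)$ is closed. It is also convex, being a linear image of $\mathrm{Fix}(W)$. Hence $\mathcal F$ is closed and convex, and (1.4) has a unique solution. Below, $c$ and $M$ denote positive constants independent of $k$, which may change from line to line.

For fixed $k$, put $w_{k+1}=\bar x_k$ and $w_i=T^iw_{i+1}$ for $i\leqslant k$. Let $d_k=\sum_{i\leqslant k}\|w_i-w_{i+1}\|$. Each $T^i$ is averaged and fixes $x^*$, so
$$\|V_k\bar x_k-x^*\|^2\leqslant\|\bar x_k-x^*\|^2-\sum_{i\leqslant k}\frac{1-\alpha_i}{\alpha_i}\|w_i-w_{i+1}\|^2\leqslant\|\bar x_k-x^*\|^2-cd_k^2.$$
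The last step uses the Cauchy–Schwarz inequality and $\sum\alpha_i/(1-\alpha_i)<\infty$.

Write $z_k=(x_k,y_k)$, $\hat z_k=(V_k\bar x_k,\bar y_k)$ and $z^*=(x^*,y^*)$. Put
$$s_k=\|z_k-z^*\|_*^2,\qquad\rho_k=d_k+\|z_k-\hat z_k\|_* .$$
The parallelogram identity gives
$$\big\|\tfrac12(z_k+\hat z_k)-z^*\big\|_*^2\leqslant s_k-c\rho_k^2.\tag{3.14}$$
We also have
$$\|z_k-Wz_k\|_*\leqslant M\rho_k,\qquad\|\bar x_k-T_i\bar x_k\|\leqslant(2+1/\alpha_i)\rho_k\quad(i\leqslant k).\tag{3.15}$$
By (3.2) and (3.15), $\|y_k-P_C(x_k-\mu Bx_k)\|\leqslant M\rho_k$. Since $B$ is Lipschitz, it follows that
$$s_k\leqslant M(\|x_k-x^*\|^2+\rho_k^2).\tag{3.16}$$

Expand $s_{k+1}$, and use (3.14), Young's inequality and $\|Fx_k\|^2\leqslant M(1+s_k)$. This gives
$$s_{k+1}\leqslant s_k-c\rho_k^2-2\tau\gamma_k\langle Fx_k,x_k-x^*\rangle+M\gamma_k^2(1+s_k).$$
By strong monotonicity, (3.16) and (C1), for all large $k$ we obtain
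$$s_{k+1}\leqslant(1-c\gamma_k)s_k+\gamma_k\delta_k,\qquad\delta_k:=2\tau\langle Fx^*,x^*-x_k\rangle-\frac{c\rho_k^2}{\gamma_k}+M\gamma_k.\tag{3.17}$$
Since $\delta_k\leqslant M(1+\sqrt{s_k})$, this shows that $\{s_k\}$ is bounded.

Suppose that $\delta_k\geqslant\varepsilon>0$ along a subsequence. Then $\rho_k\to0$ along it. Pass to a further subsequence with $z_k\rightharpoonup(x,y)$. By (3.15) and Lemma 2.3, we have $(x,y)\in\mathrm{Fix}(W)$ and $x\in\bigcap_i\mathrm{Fix}(T_i)$. Thus $x\in\mathcal F$. Along this subsequence,
$$\limsup\delta_k\leqslant2\tau\langle Fx^*,x^*-x\rangle\leqslant0,$$
which is a contradiction. Hence $\limsup\delta_k\leqslant0$, and Lemma 2.4 applied to (3.17) gives $s_k\to0$. □

*Remark 3.10.*

(i) By (3.7), the mapping $(x,y)\mapsto(x-y+\lambda Ay,\ y-x+\mu Bx)$ is monotone in a Hilbert space when $\sigma+\tau\leqslant2$. For $\sigma+\tau>2$ this fails already for $S_A=S_B=-I$, as the direction $(x,-x)$ shows. So the additional parameters admitted by polyhedra are not explained by monotonicity of this mapping.

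(ii) In $L_p$ with interval constraints, Proposition 3.4 shows that for $\sigma\geqslant1$ and $\tau\leqslant\tau_p$ the exact condition is (3.9). Thus $\sigma$ may be arbitrarily large if $\tau$ is small enough. For $p\geqslant2$, Theorem 3.6 (a) therefore covers inverse-strongly accretive systems outside the parameter range of [3]. For $p\ne2$, part (b) concerns the class (2.1), which may be larger than the class of inverse-strongly accretive systems with the corresponding constants.

(iii) The lower bounds are worst-case statements as the dimension grows. The accuracy $\varepsilon$ in Definition 2.2 depends on $K$, $p$ and the parameters of the class.
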